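\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\ft}{\mathfrak t}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1:}}

\begin{document}
\title[Chemo-repulsion with time-independent controls]{Stable oscillations and chaos under time-independent controls in a planar chemo-repulsion model with superlinear production}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Chemo-repulsion, nonlinear production, bilinear control, center manifold, realization of vector fields.}
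\subjclass[2020]{35Q92; 35B41; 37L10; 92C17}

\begin{abstract}
We consider the chemo-repulsion system
$$
\left\{\begin{array}{rcl}
\partial_tu-\Delta u&=&\nabla\cdot(u\nabla v),\\
\partial_tv-\Delta v+v&=&u^p+fv\,1_{\Omega_c},
\end{array}\right.
$$
in a bounded planar $C^{2,1}$ domain with no-flux conditions, and ask which long-time behavior can be produced by a control $f=f(x)$ that does not depend on time. Let $p>1$, the cell mass and the open control region $\Omega_c$ be arbitrary. We prove that every flow on a closed manifold, multiplied by a fast rotation of a circle, occurs on a locally attracting invariant manifold of the system, up to a $C^1$-small error and a constant change of time scale. The control is smooth and supported in $\Omega_c$; its size and sign are not restricted. In particular, such controls produce multiple steady states, any number of stable periodic orbits, and chaotic attracting sets. For $p=1$, in contrast, every bounded time-independent control has at most one steady state of each mass, and that state is linearly stable.
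\end{abstract}
\maketitle

\section{Introduction}\label{sec:1}

Repulsive chemotaxis is usually regarded as a stabilizing mechanism: cells that avoid their own secretion spread out and come to rest. Known oscillatory regimes in chemotaxis rely on further ingredients, such as a second, attracting chemical \cite{LSW}, or the growth and interaction of populations \cite{MW,WYZ}. Chaotic regimes have been observed numerically when attraction is combined with logistic growth \cite{PH}.

Here we deal with one conserved population and one repellent. In a bounded domain $\Omega\subset\mathbb R^2$, the cell density $u$ and the chemical concentration $v$ satisfy
\begin{equation}\label{eq1}
\left\{\begin{array}{rcl}
\partial_tu-\Delta u&=&\nabla\cdot(u\nabla v),\\
\partial_tv-\Delta v+v&=&u^p+fv\,1_{\Omega_c},
\end{array}\right.
\end{equation}
together with
\begin{equation}\label{eq2}
\frac{\partial u}{\partial{\bf n}}=\frac{\partial v}{\partial{\bf n}}=0\ \mbox{ on }\partial\Omega,\qquad \int_\Omega u=m_0>0 .
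\end{equation}
The bilinear control $f$ modifies the degradation rate of the chemical in an open set $\Omega_c\subseteq\Omega$.

For $f\equiv0$ and $p=1$, Cie\'slak, Lauren\c{c}ot and Morales-Rodrigo \cite{CLM} proved global existence and convergence to the constant state. For $f\equiv0$ and $p>1$, the energy $\frac1{p-1}\int_\Omega u^p+\frac12\int_\Omega|\nabla v|^2$ decreases strictly unless the solution is spatially constant (see \cite{GRR} for $p=2$), which excludes recurrent oscillations. The controlled system was studied in \cite{GMR} for $p=1$, and by Guill\'en-Gonz\'alez, Mallea-Zepeda and Villamizar-Roa \cite{GMV} for $1<p\le2$. These works establish global strong solutions, optimal controls and optimality systems. The three-dimensional problem with $p>1$ is treated in \cite{GMRV}. All three papers work on a finite time interval.

We ask what happens when the control is chosen once and then left unchanged. Does $f=f(x)$ select a steady state, and do the cells settle there? We have not found this question in the literature. There is a reason to expect a positive answer: in every steady state $u$ is a multiple of $e^{-v}$, so the control cannot sustain a stationary current of cells. For $p=1$ we show that a steady state is indeed unique and linearly stable. For every $p>1$ the answer is negative in a strong sense. Any flow on a closed manifold can be approximately reproduced, on an attracting invariant manifold, as the slow modulation of an oscillation (Theorem \ref{main}). The domain, the mass, the exponent and the control region are all given in advance.

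The closest earlier results are the realization theorems for parabolic equations of Pol\'a\v{c}ik \cite{P1,P2}, Dancer and Pol\'a\v{c}ik \cite{DP}, and Vakulenko \cite{V1,V2}, who obtained attracting manifolds for reaction-diffusion systems. We owe to them the general strategy, and to Vakulenko the use of fast variables in quadratic systems. Those constructions typically start from a linearization with a large kernel, and then adjust a nonlinearity or source terms. In \eqref{eq1} only one linear coefficient is free, and only in $\Omega_c$. Moreover, the kernel at a steady state never has dimension greater than one (Remark \ref{kernel}).

Our main step is therefore to construct steady states whose linearization has a single nilpotent Jordan block of any even size, the rest of the spectrum being stable. Slow modes are created by high contrast, in the spirit of the thin-channel domains of \cite{MJ}. The mechanism is the following. When $p>1$, a very thin layer of dense cells produces much chemical while holding almost no mass. This chemical expels cells from a large, thinly populated region, and the expelled cells make the layer denser still. Small traps, which exchange cells slowly with their surroundings, oppose this positive feedback with a delay. We balance several loops of both kinds.

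Near such a steady state, the classical rescaling of \cite{ACST} leads to an equation $P(d/dt)\xi=\xi^2$, where $P$ is a polynomial. In degree three this limit is a known source of strange attractors \cite{IR}; the mixing of many oscillatory modes is explored in \cite{HPRO}. We prove what we need in high degree by the standard devices of slaving and averaging.

The paper is organized as follows. Section \ref{sec:2} contains the notation, the quoted results on invariant manifolds, and our theorems. In Section \ref{sec:3} we construct the degenerate steady states and reduce the system. In Section \ref{sec:4} we study the reduced equation and prove the main theorem. Section \ref{sec:5} treats linear production.

\section{Preliminaries and main results}\label{sec:2}

Throughout, $\Omega\subset\mathbb R^2$ is a bounded domain of class $C^{2,1}$, $\Omega_c\subseteq\Omega$ is open and nonempty, and $m_0>0$. Integrals without a domain are over $\Omega$, and the subscript ${\bf n}$ on a Sobolev space indicates the Neumann condition. A closed manifold is smooth, compact and without boundary, but need not be connected. We put $\mathbb S^1=\mathbb R/2\pi\mathbb Z$, with coordinate $\theta$. The phase space is
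$$
\mathcal X:=\Big\{(u,v)\in H^{5/4}(\Omega)\times H^{9/4}_{\bf n}(\Omega)\ :\ u,v>0\mbox{ in }\overline\Omega,\ \int u=m_0\Big\}.
$$
The space $H^{5/4}\times H^{9/4}_{\bf n}$ is the fractional power space of order $5/8$ of the Neumann Laplacian in $L^2\times H^1$. Since $H^{5/4}\subset C(\overline\Omega)$, the right-hand side of \eqref{eq1} is a smooth map from $\mathcal X$ to $L^2\times H^1$ when $f\in C_c^\infty(\Omega_c)$. Hence \eqref{eq1}-\eqref{eq2} generates a smooth local semiflow in $\mathcal X$ \cite[Chapter 3]{H}. A compact invariant set is \emph{asymptotically stable} if solutions starting close enough to it exist for all $t>0$, stay in any prescribed neighborhood of it, and converge to it.

We use the center manifold theorem in the following form (see \cite[Chapter 6]{H} and \cite[Chapter 2]{HI}).

\begin{lemma}\label{center}
Let $-\mathcal L$ be sectorial with compact resolvent in a Hilbert space $X$, and let all nonzero eigenvalues of $\mathcal L$ have negative real part. Let $\mathcal R$ be a smooth map from a neighborhood of $(0,Q_*)$ in $X^\alpha\times\mathbb R^d$ to $X$, where $\alpha<1$, with $\mathcal R(0,Q)=0$ and $D_w\mathcal R(0,Q_*)=0$. Fix $k<\infty$. For $Q$ near $Q_*$, the equation $w'=\mathcal Lw+\mathcal R(w,Q)$ has a locally invariant manifold through $0$. It is the graph of a map, jointly $C^k$ in its argument and in $Q$, over a fixed neighborhood of $0$ in the generalized kernel of $\mathcal L$, and it is tangent to that space when $Q=Q_*$. A compact invariant set that is asymptotically stable within this manifold is asymptotically stable in $X^\alpha$.
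\end{lemma}

Let $\Phi$ be a $C^1$ diffeomorphism in finite dimensions, and $\mathcal N$ a compact invariant $C^1$ submanifold without boundary. It is \emph{normally attracting} if, for some $n$ and at each of its points, the map induced by $D\Phi^n$ on the normal bundle has norm less than $1$ and less than the smallest singular value of $D\Phi^n|_{T\mathcal N}$. For a flow, the definition refers to a time-$T$ map. The next facts are from \cite{F1,HPS} and \cite{F2}.

\begin{lemma}\label{fenichel}
{\rm(i)} A normally attracting manifold $\mathcal N$ is asymptotically stable. Every $C^1$-close map or flow has a normally attracting manifold $C^1$-close to $\mathcal N$, which is its maximal invariant set in a fixed neighborhood of $\mathcal N$.

{\rm(ii)} Consider a smooth system $\dot y=F(y,w)$, $\dot w=\Lambda G(y,w)$. Suppose that $G(y,w_*(y))=0$ for a smooth map $w_*$, and that $D_wG(y,w_*(y))$ has its spectrum in the open left half-plane. If $\dot y=F(y,w_*(y))$ has a normally attracting manifold $\mathcal N$, then so does the full system for large $\Lambda$. As $\Lambda\to\infty$, this manifold converges in $C^1$ to the graph of $w_*$ over $\mathcal N$.
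\end{lemma}

Our main result is the following.

\begin{theorem}[Realization of flows]\label{main}
Let $p>1$, let $Z$ be a smooth vector field on a closed manifold $\Sigma$, and let $\varepsilon>0$. There exist a time-independent control $f\in C_c^\infty(\Omega_c)$, an integer $\ell\ge1$, a number $\lambda>0$, a $C^1$ vector field $Y$ on $\Sigma\times\mathbb S^1$ and a $C^1$ embedding $\iota:\Sigma\times\mathbb S^1\to\mathcal X$ such that:
\begin{enumerate}
\item[(i)] $\|Y-(Z+\ell\,\partial_\theta)\|_{C^1}<\varepsilon$;
\item[(ii)] $t\mapsto\iota(\gamma(\lambda t))$ solves \eqref{eq1}-\eqref{eq2} for every integral curve $\gamma$ of $Y$;
\item[(iii)] $\iota(\Sigma\times\mathbb S^1)$ is asymptotically stable in $\mathcal X$.
\end{enumerate}
\end{theorem}

It rests on a reduction theorem. For a real monic polynomial $P$ of degree $d$, let $Y_P$ be the vector field in $\mathbb R^d$, with coordinates $(\xi,\xi',\dots,\xi^{(d-1)})$, that corresponds to
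\begin{equation}\label{ode}
P(d/dt)\,\xi=\xi^2 .
\end{equation}

\begin{theorem}[Reduction]\label{reduction}
Let $p>1$, let $P$ be a real monic polynomial of even degree $d\ge2$, let $B\subset\mathbb R^d$ be an open ball, and let $\varepsilon>0$. There exist $f\in C_c^\infty(\Omega_c)$, $\lambda>0$, a vector field $Y$ with $\|Y-Y_P\|_{C^1(B)}<\varepsilon$, and a $C^1$ embedding $\iota:B\to\mathcal X$, such that $t\mapsto\iota(\gamma(\lambda t))$ solves \eqref{eq1}-\eqref{eq2} for every integral curve $\gamma$ of $Y$. Moreover, $\iota$ maps asymptotically stable compact invariant sets of $Y$ to asymptotically stable sets in $\mathcal X$.
\end{theorem}

\begin{corollary}\label{cor}
Let $p>1$. Each of the following occurs in $\mathcal X$ for a suitable time-independent $f\in C_c^\infty(\Omega_c)$:
\begin{enumerate}
\item[(i)] a stable steady state coexists with an unstable one;
\item[(ii)] there are at least $k$ asymptotically stable nonconstant periodic orbits, with $k$ prescribed;
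\item[(iii)] there is an asymptotically stable compact invariant manifold on which every orbit has a positive Lyapunov exponent.
\end{enumerate}
\end{corollary}

The steady states behind these results do not exist for linear production.

\begin{theorem}[Linear production]\label{linear}
Let $p=1$ and let $f\in L^\infty(\Omega_c)$ be time-independent. Then \eqref{eq1}-\eqref{eq2} has at most one nonnegative steady state in $H^2_{\bf n}\times H^2_{\bf n}$. If it exists, every eigenvalue of its linearization, on perturbations of zero cell mass, has negative real part.
\end{theorem}

\begin{remark}
No bound or sign condition is imposed on the controls in Theorems \ref{main} and \ref{reduction}. The invariant sets that we construct are small, the motion on them is slow, and their attraction is local. We do not remove the factor $\mathbb S^1$ from Theorem \ref{main}, and Theorem \ref{linear} makes no claim about solutions far from the steady state.
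\end{remark}

\section{Degenerate steady states}\label{sec:3}

In this section $p>1$ and the even integer $d\ge2$ are fixed. We choose the steady state first and recover the control from it. Let $K>0$, let $V\in C^2(\overline\Omega)$ be positive with $\partial V/\partial{\bf n}=0$, and put
\begin{equation}\label{control}
U:=e^{K-V},\qquad f:=1-\frac{\Delta V+U^p}{V}.
\end{equation}
Then $(U,V)$ is a steady state of \eqref{eq1}-\eqref{eq2}, provided that $\int U=m_0$ and $f$ is supported in $\Omega_c$. Write a perturbation as $(U\rho,V\zeta)$, and let $c:=\rho+V\zeta$ be the perturbation of $\log u+v$. The linearized system is
$$
U\partial_t\rho=\nabla\cdot(U\nabla c),\qquad V^2\partial_t\zeta=\nabla\cdot(V^2\nabla\zeta)-VU^p\zeta+pVU^p\rho .
$$
Set $\kappa:=e^{-K^2}$, $d\mu:=K^{-1}VU^p\,dx$, and
$$
\fb(c,\varphi):=\frac1\kappa\int U\nabla c\cdot\nabla\bar\varphi,\qquad
\fa(\zeta,\psi):=\frac1K\int V^2\nabla\zeta\cdot\nabla\bar\psi+\int\zeta\bar\psi\,d\mu,\qquad
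\ft(\zeta,\psi):=\frac\kappa K\int V^2\zeta\bar\psi .
$$
The associated seminorms are $|\cdot|_\fb$, $|\cdot|_\fa$, $|\cdot|_\ft$, and $\|\cdot\|_U$, $\|\cdot\|_\mu$ are the norms of $L^2(U\,dx)$, $L^2(\mu)$. The number $\kappa\sigma$ is an eigenvalue of the linearization at fixed mass exactly when there is a nonzero pair $(c,\zeta)\in H^1\times H^1$ such that $\int U(c-V\zeta)=0$ and, for all $\varphi,\psi\in H^1$,
\begin{align}
\fb(c,\varphi)+\sigma\int U(c-V\zeta)\bar\varphi&=0,\label{E1}\\
\fa(\zeta,\psi)+\sigma\,\ft(\zeta,\psi)&=p\int(c-V\zeta)\bar\psi\,d\mu.\label{E2}
\end{align}
We then call $\sigma$ an \emph{eigenvalue of the profile} $V$. No derivative of $V$ appears here, so this notion makes sense for any measurable $V$ lying between two positive constants. We first design a discontinuous profile, and smooth it afterwards.

\begin{remark}\label{kernel}
For $\sigma=0$, \eqref{E1} forces $c$ to be constant, and then \eqref{E2} is a coercive problem that determines $\zeta$. Thus the kernel has dimension at most one, whatever the profile.
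\end{remark}

One inequality holds for every profile. Let $\sigma$ be an eigenvalue with $\re\sigma\ge0$. Taking $\varphi=c$ in \eqref{E1} gives $\re\int U\rho\bar c\le0$; if $\sigma=0$, this holds because $c$ is constant and $\int U\rho=0$. Consequently,
\begin{equation}\label{passive}
\|\rho\|_U^2\le-\re\int U\rho\,V\bar\zeta,\qquad\mbox{and hence}\qquad\|\rho\|_U\le\|V\zeta\|_U .
\end{equation}

\subsection{The profile}
The parameter of the construction is a real monic polynomial $Q$ of degree $d$, close to $\sigma^d$. Define $\gamma_Q$ and $b_j=b_j(Q)$ by
\begin{equation}\label{HQ}
H_Q(\sigma):=\frac{\gamma_Q\,Q(\sigma)}{\prod_{j=1}^d(1+j\sigma)}=\sum_{j=0}^d\frac{(-1)^jb_j}{1+j\sigma},\qquad\sum_{j\ {\rm even}}b_j=m_0 .
\end{equation}
For $Q=\sigma^d$, partial fractions give $b_j=2^{1-d}m_0\binom dj$. Let $r_*:=1/(4d)$. We fix a closed ball $\mathcal Q$ of such polynomials, with center $\sigma^d$ and radius $\varrho$, so small that all $b_j$ are positive and all roots of $Q$ lie in $|\sigma|<r_*/2$. On
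$$
\mathcal G:=\{\re\sigma\ge0\}\cup\{|\sigma|\le r_*\}
$$
we have $|1+j\sigma|\ge\frac12(1+|\sigma|)$ for $1\le j\le d$. Since $H_Q(\infty)=b_0$, the function $|H_Q|$ has a positive lower bound on $\mathcal G\cap\{|\sigma|\ge3r_*/4\}$.

From now on $K$ is large. Constants $C$ do not depend on $K$, $Q\in\mathcal Q$ or $\sigma$, and $o(1)$ refers to $K\to\infty$, uniformly in the other variables.

Choose $0\le\phi\in C_c^\infty(\Omega_c)$ such that the Neumann solution of $-\Delta h+h=\phi$ satisfies $h\ge2$. The Neumann problem
\begin{equation}\label{W}
-\Delta W+W=e^{p(K-W)}+K\phi
\end{equation}
has the subsolution $Kh$ and the supersolution $Kh+1$. It therefore has a solution with $2K\le W\le CK$, which belongs to $C^2(\overline\Omega)\cap H^3(\Omega)\cap C^\infty(\Omega)$.

Fix discs $D_0,\dots,D_d$ of a common radius $R$, with disjoint closures contained in $\Omega_c$. Put $\delta:=e^{-2pK}$. We let $V=W$, except on the sets listed below. Each of them is concentric with the corresponding $D_j$, and on each of them $V$ and $U=e^{K-V}$ are constant.
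\begin{itemize}
\item For even $j$, the \emph{trap} $\Pi_j$ is a disc of radius $r_j$ on which $V=\delta$. If $j\ge2$, the radius is determined by $\int_{\Pi_j}U=b_j$, and we put
$$U=\frac{\kappa\,b_j\log(R/r_j)}{2\pi j}\quad\mbox{in }D_j\setminus\Pi_j .$$
\item For odd $j$, the \emph{reservoir} $T_j$ is the disc of radius $R/2$, with $\kappa K^{-1}V^2|T_j|=(1+p)j$. It is bordered by an annulus $S_j$, the \emph{producing layer}, on which $V=1$ and whose width $s$ is determined by $\mu(S_j)=1$. Thus $s\le CKe^{-pK}$. On the \emph{plateau} $A_j:=D_j\setminus(T_j\cup S_j)$ we put
$$U=\frac{(1+p)\,b_j}{pK|A_j|},\qquad\mbox{so that }V=K+\log K+O(1).$$
\item For odd $j\ge3$, the disc $D_j$ is surrounded by an annulus $I_j$ of width $\delta$, on which $V=\delta$.
\end{itemize}
Since $p>1$, we have $\int_{S_j}U=Ke^{-(p-1)(K-1)}=o(1)$, and the whole mass outside the traps is $o(1)$. We choose $r_0$ so that $\int U=m_0$. Then $\int_{\Pi_0}U=b_0+o(1)$, and $r_0$ is smooth in $Q$ by the implicit function theorem.

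Let $S$ and $A$ be the unions of the $S_j$ and of the $A_j$, and let $E:=\{V=\delta\}$. Outside $E\cup S\cup A$ we have $V\ge2K$, and hence $UV^2=o(1)$. It follows that
\begin{equation}\label{point}
V\ge K,\quad U\le C/K,\quad UV^2\le CK,\quad V^kU^p\le CK^{k-p}\ \ (k=1,2,3)\qquad\mbox{outside }E\cup S .
\end{equation}
Also $\mu(E)\le C\delta e^{pK}$, and $Ve^{-(p-1)V}$ is bounded. Therefore
\begin{equation}\label{mu}
\int_{\Omega\setminus S}(1+V)\,d\mu=o(1),\qquad d\mu\le e^{CK}U\,dx .
\end{equation}

We need some more notation. For even $j$, $c_j$ is the mean of $c$ over $\Pi_j$. The function $\hat c$ equals $c_j$ on $\Pi_j$ and $c_0$ outside the traps. For even $j\ge2$, $\chi_j\in H^1$ equals $1$ on $\Pi_j$, vanishes outside $D_j$, and is harmonic in between. For odd $j$, $\zeta_j$ is the mean of $\zeta$ over $S_j$. For odd $j\ge3$ we put $\Omega_j:=D_j$, and $\chi_j$ equals $1$ on $D_j$ and decreases to $0$ across $I_j$, linearly in the radius. Finally,
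$$\Omega_1:=\Omega\setminus(E\cup D_3\cup D_5\cup\dots\cup D_{d-1}),\qquad\chi_1:=1-\chi_3-\chi_5-\dots-\chi_{d-1}.$$

\begin{lemma}\label{est}
For large $K$ and all $c,\zeta,\psi\in H^1$,
\begin{gather}
\|c-\hat c\|_U+\|c-\hat c\|_\mu+\sum_{j\ge2\ {\rm even}}\Big|\fb(c,\chi_j)-\frac{b_j}j(c_j-c_0)\Big|\le e^{CK}\sqrt\kappa\,|c|_\fb,\label{e1}\\
|\zeta_j|\le|\zeta|_\fa,\qquad\int_{\Omega_j}|\zeta-\zeta_j|^2\le CK^{-1}|\zeta|_\fa^2\qquad(j\mbox{ odd}),\label{e2}\\
\|V\zeta\|_U^2\le CK|\zeta|_\fa^2,\qquad\int_{\Omega\setminus A}UV^2|\zeta|^2=o(1)|\zeta|_\fa^2,\qquad\int V|\zeta|^2d\mu\le C|\zeta|_\fa^2,\label{e3}\\
\int UV\zeta=\frac{1+p}p\sum_{j\ {\rm odd}}b_j\zeta_j+o(1)|\zeta|_\fa,\label{e4}\\
\ft(\zeta,\psi)=(1+p)\sum_{j\ {\rm odd}}j\,\zeta_j\bar\psi_j+o(1)|\zeta|_\fa|\psi|_\fa,\label{e5}\\
\|U^{p-1}V\zeta\|_U^2\le o(1)K|\zeta|_\fa^2+e^{CK}|\zeta|_\ft^2.\label{e6}
\end{gather}
\end{lemma}

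\begin{proof}
\underline{Step 1:} Proof of \eqref{e1}.

Remove from $\Omega$ the closed discs $\overline T_j$ ($j$ odd) and $\overline D_j$ ($j\ge2$ even). The remaining domain $\Omega'$ does not depend on $K$, and $e^{-CK}\le U\le e^K$ there. Since $|\Pi_0|\ge e^{-CK}$, the Poincar\'e inequality gives
$$\|c-c_0\|_{H^1(\Omega')}\le e^{CK}\sqrt\kappa\,|c|_\fb .$$
In each removed disc $D$, the weight $U$ equals a constant $U_D\le1$ outside the trap, if there is one, and $U\ge U_D$ throughout. By the Friedrichs inequality,
$$U_D\int_D|c-c_0|^2\le C\int_DU|\nabla c|^2+C\int_{\partial D}|c-c_0|^2,$$
and the last term is controlled by the trace inequality in $\Omega'$. In each trap $U$ is constant and the Poincar\'e inequality applies. This bounds $\|c-\hat c\|_U$, and \eqref{mu} then bounds $\|c-\hat c\|_\mu$.

Integration in polar coordinates shows that $\fb(c,\chi_j)$ is $b_j/j$ times the difference between the means of $c$ over $\partial\Pi_j$ and over $\partial D_j$. The first mean differs from $c_j$ by at most $C\|\nabla c\|_{L^2(\Pi_j)}$. The second differs from $c_0$ by at most $C\|c-c_0\|_{H^1(\Omega')}$.

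\step2 Proof of \eqref{e2}.

The restriction of $\mu$ to $S_j$ is the normalized area, so $|\zeta_j|\le|\zeta|_\fa$. By \eqref{point},
$$\int_{\Omega_j\setminus S_j}|\nabla\zeta|^2\le K^{-1}|\zeta|_\fa^2 .$$
On both components of $\Omega_j\setminus S_j$, the Poincar\'e inequality and the trace inequality on the circle shared with $S_j$ hold with constants independent of $K$. Indeed, all radii other than the $r_j$ have positive limits, and the small holes in $\Omega_1$ can be filled by an extension whose bound on the Dirichlet integral is scale invariant.

By integration along radii, the traces of $\zeta$ on any two concentric circles in $\overline S_j$ differ in $L^2(\mathbb S^1)$ by at most
$$C\sqrt s\,\|\nabla\zeta\|_{L^2(S_j)}\le C\sqrt{sK}\,|\zeta|_\fa\le CK^{-1/2}|\zeta|_\fa .$$
Hence all these traces, and the means of $\zeta$ over the two components, lie within $CK^{-1/2}|\zeta|_\fa$ of $\zeta_j$. This proves \eqref{e2}, and in particular $\int_{\Omega\setminus E}|\zeta|^2\le C|\zeta|_\fa^2$.

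\step3 Proof of \eqref{e3}-\eqref{e5}.

On $E\cup S$ we have $V\le1$ and $UV^2dx=KVU^{1-p}d\mu=o(1)\,d\mu$. Elsewhere we use \eqref{point} and Step 2, recalling that $UV^2=o(1)$ outside $E\cup S\cup A$. This gives \eqref{e3}. On $A_j$ we have $UV|A_j|=\frac{1+p}pb_j+o(1)$, so \eqref{e4} follows from \eqref{e2}, \eqref{e3} and the Cauchy-Schwarz inequality.

In \eqref{e5}, the reservoirs give the main term, by \eqref{e2}. The rest is negligible, since $V\le CK^2$ outside the reservoirs and $K^{-1}V^2dx\le d\mu$ on $E$.

\step4 Proof of \eqref{e6}.

Outside $E\cup S$ we use $U^{p-1}=o(1)$ and \eqref{e3}. On $E$ we have $U^{2p-1}V^2dx\le K\delta e^{pK}d\mu$. On $S_j$, integration along radii and the trace inequality in $T_j$ give
$$
\int_{S_j}|\zeta|^2\le Cs\|\zeta\|_{H^1(T_j)}^2+Cs^2\int_{S_j}|\nabla\zeta|^2\le Cs\big(|\zeta|_\ft^2+\kappa|\zeta|_\fa^2\big)+Cs^2K|\zeta|_\fa^2 .
$$
We multiply by $U^{2p-1}\le e^{(2p-1)K}$ and note that $e^{(2p-1)K}s^2K\le CK^3e^{-K}$.
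\end{proof}

\subsection{The spectrum}
We first solve the chemical equation with a given input.

\begin{lemma}\label{chem}
Let $K$ be large, $\sigma\in\mathcal G$ and $c\in L^2(\mu)$. If $\zeta\in H^1$ satisfies \eqref{E2} for all $\psi\in H^1$, then
$$
|\zeta|_\fa\le C\|c\|_\mu,\qquad\zeta_j=\frac p{(1+p)(1+j\sigma)}\int_{S_j}c\,d\mu+o(1)\|c\|_\mu\quad(j\mbox{ odd}).
$$
\end{lemma}

\begin{proof}
Take $\psi=\chi_j$, and note that $\int V^2|\nabla\chi_j|^2\le C\delta$. By \eqref{mu}, \eqref{e3} and the Cauchy-Schwarz inequality, the $\mu$-integrals over $\Omega\setminus S$ are $o(1)(|\zeta|_\fa+\|c\|_\mu)$. With \eqref{e5} we obtain
$$
(1+p)(1+j\sigma)\zeta_j=p\int_{S_j}c\,d\mu+o(1)\big((1+|\sigma|)|\zeta|_\fa+\|c\|_\mu\big).
$$
Thus $|\zeta_j|\le C\|c\|_\mu+o(1)|\zeta|_\fa$. Next take $\psi=\zeta$ and the real part. Since $\re\sigma\ge-r_*$,
$$
|\zeta|_\fa^2\le p\|c\|_\mu|\zeta|_\fa+r_*|\zeta|_\ft^2\le p\|c\|_\mu|\zeta|_\fa+C\sum_{j\ {\rm odd}}|\zeta_j|^2+o(1)|\zeta|_\fa^2 .
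$$
Both assertions follow.
\end{proof}

By the \emph{pinned problem} we mean \eqref{E1} for those $\varphi$ that have zero mean over $\Pi_0$, together with \eqref{E2} for all $\psi$, and without the mass constraint.

We also need a number that will measure the quadratic term of the reduced equation. Let $\zeta^{(1)}$ solve \eqref{E2} with $\sigma=0$ and $c=1$, and let $\zeta^{(2)}$ solve it with $\sigma=0$ and $c=p(1-V\zeta^{(1)})^2$. Put
\begin{equation}\label{Gamma}
\Gamma:=\int U(1-V\zeta^{(1)})^2-\int UV\zeta^{(2)} .
\end{equation}

\begin{lemma}\label{spec}
For large $K$ the following statements hold.
\begin{enumerate}
\item[(i)] If $\sigma\in\mathcal G$ and $|\sigma|\le e^{K^{3/2}}$, the pinned problem has exactly one solution with $c_0=1$, and only the zero solution with $c_0=0$. The former is holomorphic in $\sigma$, and
$$H(\sigma):=\int U(c-V\zeta)=H_Q(\sigma)+o(1).$$
\item[(ii)] The profile has no eigenvalue in $\mathcal G\cap\{|\sigma|\ge r_*\}$.
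\item[(iii)] $\Gamma\ge K/C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $(c,\zeta)$ solve the pinned problem. Put $M:=\max_j|c_j|$, and let $\mathcal E$ be the right-hand side of \eqref{e1}. By \eqref{e1} and Lemma \ref{chem},
$$\|c\|_U+\|c\|_\mu+|\zeta|_\fa\le C(M+\mathcal E).$$
Taking $\varphi=c-c_0$ and using \eqref{e3}, we get $|c|_\fb^2\le C|\sigma|\sqrt K(M+\mathcal E)^2$. Since $\kappa=e^{-K^2}$ and $|\sigma|\le e^{K^{3/2}}$, this yields $\mathcal E=o(1)M$.

Now take $\varphi=\chi_j$, with $j\ge2$ even. Its support does not meet $A$, so \eqref{e1} and \eqref{e3} give
$$
\frac{b_j}j(c_j-c_0)+\sigma b_jc_j=o(1)(1+|\sigma|)M,\qquad\mbox{that is,}\qquad c_j=\frac{c_0}{1+j\sigma}+o(1)M .
$$
Hence $M\le C|c_0|$, and $c_0=0$ implies $c=\zeta=0$. On pairs with $c_0=0$, the pinned problem is a compact perturbation of a coercive problem, and it is affine in $\sigma$. The Fredholm alternative gives existence and holomorphy.

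For $c_0=1$ we have $\int_{S_j}c\,d\mu=1+o(1)$. By \eqref{e1}, \eqref{e4} and Lemma \ref{chem},
$$
\int Uc=\sum_{j\ {\rm even}}\frac{b_j}{1+j\sigma}+o(1),\qquad\int UV\zeta=\sum_{j\ {\rm odd}}\frac{b_j}{1+j\sigma}+o(1).
$$
The difference is $H_Q(\sigma)+o(1)$, by \eqref{HQ}.

(ii) An eigenvector solves the pinned problem and has zero mass. In the range of (i), every eigenvalue is therefore a zero of $H$, and the lower bound on $|H_Q|$ excludes $|\sigma|\ge r_*$. For any eigenvalue with $\re\sigma\ge0$, taking $\psi=\zeta$ and using \eqref{passive} gives
\begin{equation}\label{high}
|\zeta|_\fa^2+|\sigma||\zeta|_\ft^2\le\sqrt2\,pK^{-1}\|V\zeta\|_U\|U^{p-1}V\zeta\|_U .
\end{equation}
By \eqref{e3} and \eqref{e6}, the right-hand side is at most $\frac12|\zeta|_\fa^2+e^{CK}|\zeta|_\ft^2$. If $|\sigma|\ge e^{K^{3/2}}$, then $\zeta=0$, and $\rho=0$ by \eqref{passive}, a contradiction.

(iii) Lemma \ref{chem} and \eqref{e2} give $\|\zeta^{(1)}-\frac p{1+p}\|_{L^2(A_1)}=o(1)$. The contribution of $A_1$ to the first integral in \eqref{Gamma} is thus at least $K/C$. The weak maximum principle gives $0\le\zeta^{(1)}\le p$. Testing the equation of $\zeta^{(2)}$ by $\zeta^{(2)}$ and using \eqref{point}, we find
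$$
|\zeta^{(2)}|_\fa^2\le C\int(1+V^2)|\zeta^{(2)}|\,d\mu\le C(1+K^{2-p})|\zeta^{(2)}|_\fa .
$$
By \eqref{e4}, the second integral in \eqref{Gamma} is $O(1+K^{2-p})$, which is $o(1)K$ because $p>1$.
\end{proof}

We now pass to smooth profiles.

\begin{lemma}\label{family}
There are $K>0$, controls $f_Q\in C_c^\infty(\Omega_c)$ and steady states $(U_Q,V_Q)\in\mathcal X$ of the form \eqref{control}, all smooth in $Q\in\mathcal Q$, with the following properties. Let $\kappa\mathcal L_Q$ be the linearization at fixed mass.
\begin{enumerate}
\item[(i)] The eigenvalues of $\mathcal L_Q$ in $\mathcal G$ are geometrically simple. Counted with algebraic multiplicity, they are the roots of a real monic polynomial $\widetilde Q$ of degree $d$.
\item[(ii)] The map $Q\mapsto\widetilde Q$ is continuous and $|\widetilde Q-Q|\le\varrho/2$. Its range contains the ball with center $\sigma^d$ and radius $\varrho/2$.
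\item[(iii)] $\Gamma>0$ for every $Q\in\mathcal Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
\underline{Step 1:} Smoothing.

By Lemma \ref{spec} and Rouch\'e's theorem, $H$ has exactly $d$ zeros in $|\sigma|\le r_*$, and they lie in $|\sigma|<3r_*/4$. The monic polynomial $\widetilde Q$ with these zeros is real, because $H(\bar\sigma)=\overline{H(\sigma)}$, and it equals $Q+o(1)$. Fix $K$ so large that Lemma \ref{spec} holds and $|\widetilde Q-Q|\le\varrho/4$.

The function $V-W$ has compact support in $\Omega_c$. With standard mollifiers $\omega_n$, define
$$
U^n:=\exp\big(K-W-\omega_n*(V-W)\big)+a_n\phi,\qquad V^n:=K-\log U^n,
$$
where $a_n$ is chosen so that $\int U^n=m_0$. Then $a_n\to0$ uniformly in $Q$. For large $n$, the $V^n$ lie between two fixed positive constants, are smooth in $(x,Q)\in\Omega\times\mathcal Q$, and equal $W$ outside a compact subset of $\Omega_c$. By \eqref{W}, the corresponding controls \eqref{control} belong to $C_c^\infty(\Omega_c)$.

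If $Q_n\to Q$, then $V^n_{Q_n}$ converges a.e.\ to the discontinuous profile with parameter $Q$. Suppose that $\sigma_n\to\sigma$, and let $(c^n,\zeta^n)$ be solutions of the corresponding pinned problems, or eigenvectors, of unit $L^2$ norm. Testing by $c^n-c_0^n$ and $\zeta^n$ bounds them in $H^1$. By Rellich's theorem, a subsequence converges weakly in $H^1$ and strongly in $L^2$ to a nonzero solution of the limit problem. Moreover, \eqref{passive} and \eqref{high} hold for every profile, so the eigenvalues of $V^n$ in $\mathcal G$ are bounded independently of $n$.

Arguing by contradiction with Lemma \ref{spec}, we conclude the following for large $n$, uniformly in $Q$. The profile $V^n$ has no eigenvalue in $\mathcal G\cap\{|\sigma|\ge r_*\}$. For $|\sigma|\le r_*$, its pinned problem is uniquely solvable with prescribed $c_0$, and its function $H^n$ converges uniformly to $H$. The same compactness argument, with the bound $0\le\zeta^{(1)}\le p$, gives $\Gamma^n\to\Gamma$.

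We fix a large $n$ and drop it from the notation. Then (iii) holds, and the monic polynomial $\widetilde Q$ formed with the $d$ zeros of the new function $H$ is continuous in $Q$ and satisfies $|\widetilde Q-Q|\le\varrho/2$. If $|Q'-\sigma^d|\le\varrho/2$, the map $Q\mapsto Q'+Q-\widetilde Q$ sends $\mathcal Q$ into itself. Brouwer's theorem completes the proof of (ii).

\step2 Multiplicities.

For $|\sigma|<r_*$, let $\Phi(\sigma):=(U(c-V\zeta),V\zeta)$, where $(c,\zeta)$ is the pinned solution with $c_0=1$. For this solution and any $\varphi\in H^1$, the left-hand side of \eqref{E1} equals $\sigma H(\sigma)\bar\varphi_0$. Every eigenvector is a multiple of $\Phi(\sigma)$, so the eigenvalues are geometrically simple.

A Jordan chain of length $k$ at $\sigma_0$ amounts to a vector polynomial $\Psi(\sigma)$ of zero mass such that $\Psi(\sigma_0)\ne0$ and $(\mathcal L_Q-\sigma)\Psi(\sigma)=O((\sigma-\sigma_0)^k)$. By elliptic regularity, it is enough to have this in the weak sense. If $H=O((\sigma-\sigma_0)^k)$, the Taylor polynomial of $\Phi$ of degree $k-1$ is such a $\Psi$. Conversely, given $\Psi$, the invertibility of the pinned problem implies
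$$\Psi(\sigma)=c_0(\sigma)\Phi(\sigma)+O((\sigma-\sigma_0)^k),\qquad c_0(\sigma_0)\ne0 .$$
Integrating the first component gives $H=O((\sigma-\sigma_0)^k)$. The algebraic multiplicity is therefore the order of the zero of $H$, which proves (i).
\end{proof}

\subsection{Proof of Theorem \ref{reduction}}

\begin{proof}
\underline{Step 1:} A scalar equation on the center manifold.

Let $\eta_n\to0^+$. By Lemma \ref{family}, for large $n$ there is $Q_n\in\mathcal Q$ with $\widetilde Q_n(\sigma)=\eta_n^dP(\sigma/\eta_n)$. Along a subsequence, $Q_n\to Q_*$. Then $\widetilde Q_*=\sigma^d$, and $Q_*$ is interior to $\mathcal Q$. The operator $\mathcal L_{Q_*}$ has one nilpotent Jordan block of size $d$, and its other eigenvalues have negative real part.

We apply Lemma \ref{center}, with $k=d+3$, to $w=(u-U_Q,v-V_Q)$ in the time $\tau=\kappa t$. For $Q$ near $Q_*$, the tangent space of the center manifold at $w=0$ is a $d$-dimensional invariant subspace of $\mathcal L_Q$ with eigenvalues near $0$. Thus the linear part of the reduced field has characteristic polynomial $\widetilde Q$.

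Let $\xi$ be a linear coordinate on the generalized kernel of $\mathcal L_{Q_*}$ that does not vanish on the kernel. Since there is only one Jordan block, $\xi$ and its first $d-1$ derivatives along the reduced flow are local coordinates for $Q$ near $Q_*$. In these coordinates the reduced equation is
\begin{equation}\label{red}
\widetilde Q(d/d\tau)\,\xi=N(\xi,\xi',\dots,\xi^{(d-1)};Q).
\end{equation}
Here $N$ is jointly of class $C^2$, and $N(\cdot\,;Q)$ vanishes at the origin together with its gradient. Put $q:=\frac12\partial_\xi^2N(0;Q_*)$.

\step2 $q\ne0$.

Suppose that $q=0$. For $Q=Q_*$, the reduced field is then $o(a^2)$ along the curve $a\mapsto(a,0,\dots,0)$. Its image is a $C^2$ curve $(u_a,v_a)$ in $\mathcal X$, passing through $(U,V)$ with nonzero tangent, which satisfies the weak stationary equations up to $o(a^2)$.

Let $g_a:=\log u_a+v_a$. Differentiating $\nabla\cdot(u_a\nabla g_a)=o(a^2)$ once and then twice at $a=0$ shows that the first two derivatives of $g_a$ are constant in $x$. The first is nonzero, since otherwise the tangent vanishes by Remark \ref{kernel}. After a reparametrization, $g_a=K+a+o(a^2)$. The second equation becomes
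$$-\Delta v_a+(1-f)v_a=e^{p(K+a-v_a)}+o(a^2).$$
Hence the first two derivatives of $v_a$ at $0$ are $V\zeta^{(1)}$ and $V\zeta^{(2)}$. The second derivative of $\int u_a=\int e^{g_a-v_a}$ at $0$ is therefore $\Gamma>0$. This contradicts $\int u_a=m_0$.

\step3 Rescaling.

In \eqref{red} take $Q=Q_n$ and $\xi(\tau)=q^{-1}\eta_n^d\,\hat\xi(\eta_n\tau)$. Every quadratic monomial other than $\xi^2$ gains at least one extra factor $\eta_n$. By Taylor's formula,
$$P(d/dt)\hat\xi=\hat\xi^2+\mathcal E_n(\hat\xi,\dots,\hat\xi^{(d-1)}),\qquad\|\mathcal E_n\|_{C^1(B)}\to0 .$$
For large $n$ we take $f=f_{Q_n}$ and $\lambda=\kappa\eta_n$, and let $\iota$ be the resulting parametrization of a piece of the center manifold by $B$. The assertion on stability is part of Lemma \ref{center}.
\end{proof}

\section{Dynamics of the reduced equation}\label{sec:4}

In this section $\Sigma$, $Z$ and $\varepsilon$ are those of Theorem \ref{main}.

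\begin{definition}\label{carry}
Let $Y_0$ be a smooth vector field on a closed manifold $\Sigma_0$. A $C^1$ vector field $X$ in a Euclidean space \emph{carries} $Y_0$ if it has a normally attracting manifold $\mathcal N$, and there is a smooth map $\pi$ from a neighborhood of $\mathcal N$ to $\Sigma_0$, such that $\pi|_{\mathcal N}$ is a $C^1$ diffeomorphism and
$$\big\|(d\pi\,X)\circ(\pi|_{\mathcal N})^{-1}-Y_0\big\|_{C^1}<\varepsilon .$$
Suppose that $\Sigma_0=\Sigma\times\mathbb S^1$ and that $X$ commutes with a linear action of $\mathbb S^1$. Then $X$ carries $Y_0$ \emph{equivariantly} if, in addition, $\pi$ turns this action into the translation of $\theta$.
\end{definition}

By Lemma \ref{fenichel}(i), this property survives $C^1$-small perturbations of $X$. By Lemma \ref{fenichel}(ii), it passes from a reduced system to the full system for large $\Lambda$. In that case we keep the same $\pi$, which depends only on the slow variables, so $d\pi\,X$ does not involve $\Lambda$. Both remarks hold in the equivariant setting. Indeed, a normally attracting manifold is locally maximal, so it is invariant under small rotations, and hence under all of them.

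\begin{lemma}\label{universal}
There are an integer $\ell\ge1$ and a real monic polynomial $P$ of even degree such that $Y_P$ carries $Z+\ell\,\partial_\theta$.
\end{lemma}

\begin{proof}
Each step introduces new parameters, which are fixed before the next step begins.

\step1 A quadratic system carries $Z$.

Embed $\Sigma$ in $\mathbb C^n$ and extend $Z$ to a field that contracts strongly toward $\Sigma$. Let $\pi$ be the nearest point projection. By $C^1$ approximation, $Z$ is carried by a field $F$ that is polynomial in $y_1,\dots,y_n$ and their conjugates.

Write $a\star b:=\bar a\bar b$. Add a variable $y_0$ with
$$
\dot y_0=\Lambda_0\big(y_0+y_0\star y_0-2(y_0\star y_0)\star y_0\big)=\Lambda_0\big(y_0+\bar y_0^2-2|y_0|^2y_0\big).
$$
The linearization at the equilibrium $y_0=1$ is $-3\Lambda_0$ times the identity. When $y_0=1$ we have $\bar a=a\star y_0$ and $ab=(a\star b)\star y_0$. So $F$ agrees, for $y_0=1$, with an expression built from $y_0,\dots,y_n$ by complex linear combinations and $\star$. With this expression in place of $F$, the enlarged system carries $Z$ for large $\Lambda_0$.

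By polarization, $\star$ is obtained from linear combinations and the map $a\mapsto\bar a^2$. For each use of this map, in the order of evaluation, introduce two fast variables
$$\dot w=\Lambda_1(a-w),\qquad\dot w'=\Lambda_1(\bar w^2-w'),$$
where $a$ is a linear combination of earlier variables, and replace $\bar a^2$ by $w'$. The fast Jacobian is $\Lambda_1$ times a triangular matrix with diagonal $-1$. For large $\Lambda_1$, the field $Z$ is therefore carried by a system of the form
\begin{equation}\label{quad}
\dot y_a=(Ly)_a+r_a\,q_a(y).
\end{equation}
Here $L$ is a complex matrix, $r_a\in\mathbb C$, some indices are grouped in disjoint pairs $(a,a')$, and
$$q_a=2\bar y_a\bar y_{a'},\quad q_{a'}=\bar y_a^2\quad\mbox{for each pair},\qquad q_a=0\quad\mbox{for unpaired }a .$$
In our system $r_a=0$ for the first member of each pair, but after a small perturbation all $r_a$ are nonzero. Here and in the next step we keep $|y_0-1|<1/2$ on the invariant manifold.

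\step2 Hermitian coupling suffices.

Hermitian matrices of rank one span the space of complex matrices. So we can write $\operatorname{diag}(r_a)^{-1}L=\sum_e\gamma_eh_eh_e^*$, with numbers $\gamma_e\in\mathbb C$ and column vectors $h_e$. Add unpaired fast variables
$$\dot y_e=\Lambda_2\big(\tfrac12\gamma_eh_e^*y-y_e\big),$$
and replace $(Ly)_a$ in \eqref{quad} by $2r_a\sum_e(h_e)_ay_e$. For large $\Lambda_2$ we obtain a system that carries $Z$ and has the form
\begin{equation}\label{herm}
\dot y_a=\alpha_ay_a+r_a\Big(2\sum_{b\ne a}h_{ab}y_b+q_a(y)\Big),\qquad h_{ba}=\bar h_{ab}.
\end{equation}

\step3 A system of resonant amplitudes carries $(Z,0)$ equivariantly.

For a finite set $\mathcal S$ of positive integers, consider
\begin{equation}\label{amp}
\dot z_k=\alpha_kz_k+r_k\sum_{\substack{l+m=k\\ l,m\in\pm\mathcal S}}z_lz_m,\qquad k\in\mathcal S,\qquad z_{-k}:=\bar z_k,
\end{equation}
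with arbitrary complex $\alpha_k,r_k$. This system commutes with the action $z_k\mapsto e^{ik\theta}z_k$.

Assign to the unprimed indices of \eqref{herm} distinct frequencies $\omega_a\in\{16,16^2,\dots\}$, and put $\omega_{a'}:=-2\omega_a$. All frequencies are multiples of $16$ and are congruent to $1$ modulo $3$. Expansions in base $16$ with digits in $[-7,7]$ are unique. It follows that the differences $\omega_a-\omega_b$, $a\ne b$, are distinct multiples of $48$, and that the only vanishing sums of three frequencies are $\omega_a+\omega_a+\omega_{a'}$.

Let $3J$ be the largest difference, and take
$$\mathcal S:=\{|\omega_a|\}_a\cup\{3,6,\dots,3J\}.$$
Call $k\in\pm\mathcal S$ a \emph{clock frequency} if it is a multiple of $3$ but not one of the differences. Put $n_k:=|k|$ for clock frequencies and $n_k:=7J$ otherwise. Let $n_k'$ be the minimum of $n_l+n_m$ over $l+m=k$. In \eqref{amp}, replace $z_k$ by $\eta^{n_k}z_k$ and $r_k$ by $\eta^{n_k-n_k'}r_k$. As $\eta\to0^+$, only the pairs $(l,m)$ that attain the minimum remain. Up to order, they are:
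\begin{itemize}
\item for $k=3$, the pair $(6,-3)$;
\item for $k=6,9,\dots,3J$, the pairs of positive clock frequencies with sum $k$. There is at least one, namely $(3,k-3)$ or $(6,k-6)$;
\item for $k=\omega_a$, all pairs. Reduction modulo $3$ shows that they have the form $(\omega_b,\omega_a-\omega_b)$ or $(-\omega_b,-\omega_e)$, so that $n_l+n_m=14J$ for each of them.
\end{itemize}
If $\omega_a<0$, the last item refers to the conjugate of the equation for $|\omega_a|$. It suffices to show that this limit system carries $(Z,0)$ equivariantly.

In the limit system the multiples of $3$ form a closed subsystem. We choose its coefficients so that
$$
\dot z_3=\Lambda_3(z_3-z_6\bar z_3),\qquad\dot z_k=3\Lambda_3\Big(\gamma_k{\sum}'z_lz_m-z_k\Big)\quad(k=6,\dots,3J),
$$
where $\sum'$ runs over the ordered pairs of positive clock frequencies with sum $k$. Put $w_k:=1$ for clock frequencies, and $w_{\omega_a-\omega_b}:=h_{ab}$. Let $\gamma_k$ be $w_k$ divided by the number of terms in $\sum'$. Then $z_k=w_ke^{ik\theta}$ is a circle of equilibria of the subsystem.

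This circle attracts at a rate proportional to $\Lambda_3$. To see it, write $z_3=\beta e^{3i\theta}$ with $\beta>0$, and $z_6=we^{6i\theta}$. Then
$$
\dot\beta=\Lambda_3\,\beta(1-\re w),\qquad\dot w=\Lambda_3\big(3\beta^2-3w+2iw\im w\big).
$$
The eigenvalues at $\beta=w=1$ are $-\Lambda_3$ and $\frac12(-3\pm i\sqrt{15})\Lambda_3$. The remaining equations are triangular, with diagonal $-3\Lambda_3$.

Over this circle, the variables $y_a:=e^{-i\omega_a\theta}z_{\omega_a}$ satisfy exactly \eqref{herm}, if the modes $\omega_a$ are given the coefficients $\alpha_a,r_a$. Let $\mathcal N$ be the invariant manifold of \eqref{herm}. The map $(y,\theta)\mapsto z$ embeds $\mathcal N\times\mathbb S^1$. Indeed, $z_3$ determines $\theta$ modulo $2\pi/3$, and the conditions $\omega_0\equiv1\pmod 3$ and $|y_0-1|<1/2$ then determine it modulo $2\pi$. The same rule defines $\theta$ and $y$ smoothly near the image, and we use the projection $z\mapsto(\pi(y),\theta)$.

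Along the image, the linearized flow on the normal bundle is block triangular. One diagonal block is the normal part of the linearized flow along $\mathcal N$, and the other contracts at a rate proportional to $\Lambda_3$. The image is thus normally attracting for large $\Lambda_3$. Taking $\eta$ small, we obtain a system \eqref{amp} that carries $(Z,0)$ equivariantly. After a small perturbation, all its coefficients $r_k$ are nonzero.

\step4 Adjustment of the coefficients $r_k$.

For $k\in\mathcal S$ let $\beta_k:=\prod_{l\in\pm\mathcal S\setminus\{k\}}(k-l)^{-4}$, and let $\nu_k$ be a cube root of $\beta_k/r_k$ with positive real part. Replace \eqref{amp} by
$$
\dot z_k=\alpha_kz_k+z_{k,1},\qquad\dot z_{k,j}=\Lambda\nu_k(z_{k,j+1}-z_{k,j})\quad(j=1,2,3),\qquad z_{k,4}:=r_k\sum_{l+m=k}z_lz_m .
$$
For large $\Lambda$, this vector field $X$ carries $(Z,0)$ equivariantly, on a manifold that we again call $\mathcal N$. With ${\bf z}_k=(z_k,z_{k,1},z_{k,2},z_{k,3})^T$, it has the form
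$$\dot{\bf z}_k=B_k{\bf z}_k+{\bf e}_k\sum_{l+m=k}z_lz_m,\qquad z_k={\bf c}\,{\bf z}_k,\qquad{\bf c}=(1,0,0,0).$$
The vector ${\bf e}_k$ is cyclic for $B_k$, and
$$
{\bf c}\,(\sigma-B_k)^{-1}{\bf e}_k=\frac{\Lambda^3\beta_k}{P_k(\sigma)},\qquad P_k(\sigma):=(\sigma-\alpha_k)(\sigma+\Lambda\nu_k)^3 .
$$

\step5 The polynomial $P$.

Let $P_{-k}$ have the conjugate coefficients of $P_k$. For a large integer $\ell$, put
$$P(\sigma):=\prod_{k\in\pm\mathcal S}P_k(\sigma-ik\ell).$$
This polynomial is real and monic, of degree $d=8|\mathcal S|$. By partial fractions,
$$
\frac{\Lambda^3\ell^{d-4}}{P(\sigma)}=\sum_{k\in\pm\mathcal S}\frac{N_{k,\ell}(\sigma-ik\ell)}{P_k(\sigma-ik\ell)},\qquad\deg N_{k,\ell}\le3 .
$$
Here $N_{k,\ell}$ is the Hermite interpolant, at the roots of $P_k$, of the function
$$\Lambda^3\ell^{d-4}\prod_{l\ne k}P_l\big(\sigma+i(k-l)\ell\big)^{-1}.$$
As $\ell\to\infty$, this function tends to $\Lambda^3\beta_k$ locally uniformly, and so does $N_{k,\ell}$. Since ${\bf e}_k$ is cyclic, there are row vectors ${\bf c}_{k,\ell}\to{\bf c}$ with ${\bf c}_{k,\ell}(\sigma-B_k)^{-1}{\bf e}_k=N_{k,\ell}/P_k$. Consider
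\begin{equation}\label{lure}
\dot{\bf z}_k=(ik\ell+B_k){\bf z}_k+{\bf e}_k\,\xi^2\quad(k\in\mathcal S),\qquad\xi:=2\re\sum_{k\in\mathcal S}{\bf c}_{k,\ell}\,{\bf z}_k .
\end{equation}
This is a real linear system of dimension $d$, with input $\xi^2$, output $\xi$ and transfer function $\Lambda^3\ell^{d-4}/P$. Any two $d$-dimensional realizations of this function are minimal, hence linearly equivalent \cite[Chapter 6]{S}. So \eqref{lure} is linearly conjugate to $P(d/dt)\xi=\Lambda^3\ell^{d-4}\xi^2$, and, after scaling $\xi$, to \eqref{ode}.

\step6 Averaging.

Let $\mathsf J$ act on ${\bf z}_k$ as multiplication by $ik$. In this step $o(1)$ denotes convergence to zero in $C^1_{\rm loc}$ as $\ell\to\infty$. System \eqref{lure} reads
$$\dot{\bf z}=\ell\mathsf J{\bf z}+X({\bf z})+X_1({\bf z})+o(1),$$
where the $k$-th component of $X_1$ is the sum of the terms ${\bf e}_kz_lz_m$ with $l+m\ne k$. Let $X_2$ be obtained from $X_1$ by dividing each term by $i(l+m-k)$. Then $DX_2({\bf z})\mathsf J{\bf z}-\mathsf JX_2({\bf z})=X_1({\bf z})$, and the substitution ${\bf z}={\bf w}+\ell^{-1}X_2({\bf w})$ gives
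\begin{equation}\label{avg}
\dot{\bf w}=\ell\mathsf J{\bf w}+X({\bf w})+o(1).
\end{equation}
The maps $e^{t\ell\mathsf J}$ are isometries that commute with $X$, and $e^{2\pi\ell\mathsf J}$ is the identity. Passing to the rotating frame, we see that the time-$2\pi$ map of \eqref{avg} converges in $C^1$, near $\mathcal N$, to that of $X$. It therefore has a normally attracting manifold $\mathcal N_\ell$, which converges to $\mathcal N$ in $C^1$.

For $0\le t\le2\pi$, the time-$t$ image of $\mathcal N_\ell$ is invariant under the time-$2\pi$ map and is uniformly close to $\mathcal N$. By local maximality it is contained in $\mathcal N_\ell$. Thus $\mathcal N_\ell$ is invariant under the flow. Finally, equivariance gives $d\pi(\ell\mathsf J{\bf w})=\ell\,\partial_\theta$ exactly. Hence \eqref{avg} carries $Z+\ell\,\partial_\theta$ for large $\ell$, and so does $Y_P$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
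\begin{proof}
Take $P$ and $\ell$ from Lemma \ref{universal}, and a ball $B$ containing the invariant manifold. Every field close enough to $Y_P$ in $C^1(B)$ also carries $Z+\ell\,\partial_\theta$, on a normally attracting manifold $\mathcal N\subset B$. Theorem \ref{reduction} provides such a field, together with $f$, $\lambda$ and an embedding of $B$ in $\mathcal X$. We compose this embedding with $(\pi|_{\mathcal N})^{-1}$, and let $Y$ be the field induced on $\Sigma\times\mathbb S^1$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
(i) For $P(\sigma)=\sigma^2+\sigma+1$, equation \eqref{ode} has a hyperbolic sink at $\xi=0$ and a hyperbolic saddle at $\xi=1$. Both persist under $C^1$-small perturbations, and Theorem \ref{reduction} applies.

(ii) Apply Theorem \ref{main} with $\Sigma$ a set of $k$ points and $\varepsilon<1$.

(iii) Let $Z$ generate the geodesic flow on the unit tangent bundle $\Sigma$ of a closed hyperbolic surface, and let $\Phi$ be its time-$2\pi$ map. In the frame $\theta-\ell t$, the field $Y$ is within $\varepsilon$ of $(Z,0)$ in $C^1$. For small $\varepsilon$, its time-$2\pi$ map is thus $C^1$-close to $\Phi\times{\rm id}$, independently of $\ell$. The latter map has a strictly invariant, uniformly expanded cone field around the unstable direction. This property is $C^1$-open, and it gives a positive Lyapunov exponent along every orbit.
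\end{proof}

\section{The linear production case $p=1$}\label{sec:5}

Superlinearity allowed the layers $S_j$ to produce much chemical with negligible mass. When $p=1$, production and mass are measured by the same weight, and the coupling has a definite sign.

\begin{proof}[Proof of Theorem \ref{linear}]
\underline{Uniqueness.} Let $(U,V)$ be a nonnegative steady state, and let $\mathcal A:=-\Delta+1-f1_{\Omega_c}$ with Neumann conditions. Testing the cell equation by $Ue^V$ gives $\int e^{-V}|\nabla(Ue^V)|^2=0$. Hence $U>0$ and $\log U+V$ is constant. For large $\Lambda$ we have $(-\Delta+\Lambda)V\ge\mathcal AV=U$, so $V\ge\Lambda^{-1}\min U>0$. Using $\mathcal AV=U$ again,
$$
\langle\mathcal Aw,w\rangle=\int V^2|\nabla(w/V)|^2+\int\frac UV|w|^2\ge0\qquad\forall w\in H^1 .
$$
If $(U_1,V_1)$ and $(U_2,V_2)$ are two steady states of mass $m_0$, then
\begin{align*}
0&=\int(U_1-U_2)(\log U_1+V_1-\log U_2-V_2)\\
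&=\int(U_1-U_2)(\log U_1-\log U_2)+\langle\mathcal A(V_1-V_2),V_1-V_2\rangle .
\end{align*}
Both terms are nonnegative, and they vanish only if $U_1=U_2$ and $V_1=V_2$.

\medskip\noindent
\underline{Stability.} Suppose that the linearization has an eigenvalue $\sigma$ with $\re\sigma\ge0$ and an eigenvector $(U\rho,V\zeta)$ with $\int U\rho=0$. Inequality \eqref{passive} uses only the cell equation, so it remains valid. Testing the linearized chemical equation by $V\bar\zeta$, we get
$$
\int V^2|\nabla\zeta|^2+\int UV|\zeta|^2+\re\sigma\int V^2|\zeta|^2=\re\int U\rho\,V\bar\zeta\le-\int U|\rho|^2 .
$$
Therefore $\zeta=\rho=0$, a contradiction.
\end{proof}

\end{document}
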